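# Approximating Convex Functions Using Linear Models: Sharp Widths in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models, and kernel methods among them, can be made to output non-negative or positive semi-definite (PSD) values at little cost in average error. We determine what it costs to make them output convex functions. Consider the functions on $\mathbb R^d$ whose Hessian lies between $(1-\kappa)I$ and $(1+\kappa)I$, and measure the root mean square error for a Gaussian design restricted to a ball. We prove that the best worst-case error of the convex elements of an $N$-dimensional linear space is of order $\sqrt d\,N^{-2/d}$, for all $d$ and all $N>d$, with constants that depend only on $\kappa$. A relative accuracy $\varepsilon$ therefore takes between $(c/\varepsilon)^{d/2}$ and $(C/\varepsilon)^{d/2}$ features, whereas $d^{O(1/\varepsilon)}$ features suffice without the constraint. The lower bound is unconditional. It holds for all features and however convexity is enforced, and it persists under any bounded violation of convexity. It extends to norm bounds in reproducing kernel Hilbert spaces, and it applies to kernel sum-of-squares estimators for convex regression.

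**Keywords:** Convex functions, kernels, shape-preserving widths, curse of dimensionality

## 1. Introduction

A model that is linear in its parameters turns learning into convex optimization, and this advantage survives the addition of shape constraints. Marteau-Ferey et al. (2020) obtained such a model for non-negative functions using kernel sums-of-squares (SoS). Muzellec et al. (2021) extended it to PSD-valued functions. They then represented convex functions by equating their Hessian with a PSD model at finitely many points, and removed the remaining violation of convexity by adding a multiple of $|x|^2$. Aubin-Frankowski and Szabó (2021) enforce convexity in a kernel space through coverings of the domain, and Curmei and Hall (2020) use SoS-convex polynomials.

The guarantees for these kernel approaches to convexity rest on covering the domain, which takes exponentially many points. For regression this looks wasteful, since only the average error matters. Under a Gaussian design, regular functions are approximated to any fixed accuracy by polynomials of bounded degree. Lipschitz convex functions can be learned from polynomially many samples (Ferreira Pinto et al., 2025), and a scalar Lipschitz constraint can be enforced exactly in polynomial time (Lange et al., 2026). One may thus hope that better features, or a better certificate of convexity, would give a linear model of moderate size that is both accurate and convex.

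We show that no such model exists, and we determine the optimal trade-off between size and accuracy. The relevant quantity is the shape-preserving width, which Konovalov and Leviatan (2003) studied in one variable. Work in several variables has mostly concerned uniform approximation by convex polynomials in a fixed dimension (Shvedov, 1981; Kaire and Prymak, 2023; Bondarenko et al., 2026). For unconstrained Sobolev classes, the joint dependence on $d$ and $N$ is described by Kühn et al. (2016).

Two known kinds of lower bounds do not settle the question. Dimension arguments for linear methods (see Hsu, 2025) do not apply directly, because our class is easy to approximate without the constraint. Bounds on the size of semidefinite programs (Kothari and Lin, 2026; Pelleriti and Pokutta, 2026) concern certificates, whereas we allow all convex elements of the model, certified or not. To our knowledge, no super-polynomial separation between convex and unconstrained linear approximation has been published.

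**Contributions.** In the first part of this work, we compute the width.

1. We show that the convexity-preserving width of smooth strongly convex functions is of order $\sqrt d\,N^{-2/d}$, with constants independent of $d$ and $N$ (Theorem 2).
2. We prove the lower bound for functions that are only convex up to a bounded deficit, and for balls of reproducing kernel Hilbert spaces (Theorem 3).
3. We show that convex polynomials attain the optimal order (Theorem 4).

In the second part, we explain the obstruction and apply it.

4. We construct a violation of convexity that can only be repaired using high frequencies in a constant fraction of the coordinates at once (Proposition 7).
5. We deduce a lower bound for kernel and polynomial estimators in convex regression (Corollary 8).

## 2. Background and Setting

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, and $q(x)=|x|^2/2$. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and $\|\cdot\|$ the norm of $L^2(\gamma)$. The domain and the error are
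$$\mathcal X=\{x:|x|<2\sqrt d\},\qquad \|g\|_{\mathcal X}^2=\int_{\mathcal X}g^2\,d\gamma .$$
The domain carries almost all the mass, since $\gamma(|x|^2\ge 2d)\le(2/e)^{d/2}\le e^{-d/7}$.

### 2.2 Smooth Strongly Convex Functions

For $\kappa\in(0,1]$, let
$$\mathcal F_\kappa=\{f\in C^\infty(\mathbb R^d):\ (1-\kappa)I\preceq\nabla^2f\preceq(1+\kappa)I\}.$$
If $f=\sum_jf_j$ is the Hermite expansion of $f\in\mathcal F_\kappa$ by degree, then
$$\sum_j j(j-1)\|f_j\|^2=\int\|\nabla^2f\|_F^2\,d\gamma\le4d. \tag{1}$$
In particular, $f$ is within $\sqrt{2d}$ of an affine function. An error $\varepsilon\sqrt d$ thus corresponds to a relative accuracy of order $\varepsilon$.

For $h\in(0,1)$, let $P_hf(x)=\mathbb Ef(\sqrt{1-h^2}\,x+hZ)$ with $Z\sim\gamma$. This operator multiplies $f_j$ by $(1-h^2)^{j/2}$. Whenever $f_0=f_1=0$ and (1) holds, we therefore have
$$\|f-P_hf\|\le h^2\sqrt{8d}. \tag{2}$$

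### 2.3 Linear Models and Widths

A linear model is a linear subspace $V$ of $L^2(\mathcal X,\gamma)$. The convexity-preserving width is
$$W^{\rm cvx}_N=\inf_{\dim V\le N}\ \sup_{f\in\mathcal F_\kappa}\ \inf\{\|f-g\|_{\mathcal X}:\ g\in V,\ g\text{ convex on }\mathcal X\}.$$
Dropping the requirement that $g$ be convex gives the Kolmogorov width $W_N$. Following Muzellec et al. (2021), we say that $g$ has convexity deficit at most $\eta$ if $g+\eta q$ is convex on $\mathcal X$.

We call a measurable kernel $k$ on $\mathcal X$ normalized if its reproducing kernel Hilbert space $\mathcal H$ is separable and $\int_{\mathcal X}k(x,x)\,d\gamma\le1$. Gaussian and Sobolev kernels with $k(x,x)=1$ are examples, for every bandwidth.

## 3. Modeling Convex Functions with Linear Models

### 3.1 Unconstrained and PSD-Valued Approximation

We start with two elementary benchmarks.

**Proposition 1.** *Let $m\ge1$.*

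*(a) If $N\ge\binom{d+m}{m}$, then $W_N\le2\sqrt d/m$.*

*(b) Let $F$ be a $C^1$ function on $\mathbb R^d$ with values in the $r\times r$ PSD matrices. Assume that $\int\operatorname{tr}F\,d\gamma\le r$ and $\sum_j\int\|\partial_jF\|_F^2\,d\gamma\le r$. Then some matrix polynomial $B$ of degree at most $m$ satisfies*
$$\frac1r\int\|F-BB^\top\|_*\,d\gamma\le3m^{-1/3}.$$

Proof in Appendix B.1. The function $BB^\top$ belongs to the PSD model of Muzellec et al. (2021) with polynomial features. At fixed accuracy, that model therefore needs only polynomially many features. Much finer statements of this kind on the Boolean cube are given by Kothari and Lin (2026) and Pelleriti and Pokutta (2026).

### 3.2 The Convexity-Preserving Width

The situation changes when the PSD-valued function must also be a Hessian. The following is our main result.

**Theorem 2 (Sharp width).** *There is an absolute constant $C$, and for every $\kappa\in(0,1]$ a constant $c_\kappa>0$, such that for all $d\ge1$ and all $N\ge d+1$,*
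$$c_\kappa\sqrt d\;N^{-2/d}\ \le\ W_N^{\rm cvx}\ \le\ C\sqrt d\;N^{-2/d}.$$

Proof in Appendix B.2. With $2^d$ features chosen in the best possible way, the convex elements of a model improve on affine functions by at most a constant factor in the worst case. Without the constraint, $(d+1)^{\lceil2/\varepsilon\rceil}$ features give an error $\varepsilon\sqrt d$.

The lower bound holds in a stronger form.

**Theorem 3 (Lower bound).** *Let $\kappa\in(0,1]$ and $\eta\ge0$. There are $c>0$ and $d_0\ge5$, depending only on $(\kappa,\eta)$, such that the following holds for $d\ge d_0$.*

*(a) For every $N\ge1$ there is a random $f\in\mathcal F_\kappa$ with this property. For each linear model $V$ of dimension at most $N$, with probability at least $1-2^{-d}$, every $g\in V$ of deficit at most $\eta$ satisfies*
$$\|f-g\|_{\mathcal X}\ge c\sqrt d\,N^{-2/d}.$$

*(b) For every $R\ge1$ there is a random $f\in\mathcal F_\kappa$ with this property. For each normalized kernel, with probability at least $1-2^{-d}$, every $g=g_0+tq$ of deficit at most $\eta$, with $\|g_0\|_{\mathcal H}\le R$ and $t\in\mathbb R$, satisfies*
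$$\|f-g\|_{\mathcal X}\ge c\sqrt d\,R^{-4/(d-4)}.$$

Proof in Appendix B.3. The matching upper bound is attained by polynomials.

**Theorem 4 (Convex polynomials).** *There is an absolute constant $C$ such that, for all $d,m\ge1$ and $f\in\mathcal F_1$, some polynomial $g$ of degree at most $m$ is convex on $\mathcal X$ and satisfies*
$$\|f-g\|_{\mathcal X}\le C\sqrt d\,(1+m/d)^{-2}.$$

Proof in Appendix B.4. Since $\binom{d+m}{d}^{1/d}\le e(1+m/d)$, Theorem 2 shows that this order is optimal. At a sufficiently small fixed accuracy, convexity thus raises the required degree from $O(1)$ to $\Theta(d)$.

**Remark 5 (Higher smoothness).** Write the target of Theorem 3(a) as $q$, plus an affine function, plus a function $u$ with $u_0=u_1=0$. Replace $u$ by $P_hu$, where $h=c'N^{-1/d}$ and $c'$ is small. The new target lies in $\mathcal F_\kappa$, and by (2) it satisfies the same lower bound with $c/2$. Gaussian integration by parts gives $|\partial_v^{j+2}P_hu|\le\sqrt{j!}\,h^{-j}$ for unit vectors $v$. For $N\le2^d$, the obstruction therefore persists when all directional derivatives of order at least two are bounded independently of $d$.

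**Remark 6 (Gradients).** The measure $\gamma$ conditioned on $\mathcal X$ has Poincaré constant at most one. After adding the constants to $V$, the bound of Theorem 3(a) therefore also applies to $\|\nabla f-\nabla g\|_{\mathcal X}$, the usual loss for transport maps.

## 4. A Violation of Convexity That Few Features Cannot Repair

In this section, we state the result behind Theorem 3. It provides a linear inequality satisfied by convex functions. One part of the inequality has a small norm and is violated by the target. The other part is spread over so many dimensions that a fixed model hardly sees it.

**Proposition 7.** *There is an absolute constant $c_0>0$ with the following property. Let $1/\delta\ge8$ be an integer. There is $b=b(\delta)>0$ such that, for all $d\ge d_0(\delta)$ and $h\in(0,1/8]$, one can find an integer $n\ge bd$ and a random triple $(H,\sigma_{\rm lo},\sigma_{\rm hi})$ as follows. The function $H$ is in $C^\infty(\mathbb R^d)$, $\sigma_{\rm lo}$ and $\sigma_{\rm hi}$ are bounded linear functionals on $L^2(\gamma)$, and:*

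*(i) $\|\nabla^2H\|_{\rm op}\le8/h^2$ and $|H|\le d$ everywhere, and $\|H\|\le\sqrt n$.*

*(ii) If $\phi\in L^2(\gamma)$, $M\ge0$ and $\phi+Mq$ is convex on $\mathcal X$, then*
$$\sigma_{\rm lo}(\phi)+\sigma_{\rm hi}(\phi)\ge-8Mh^2\delta^2n-\|\phi\|.$$

*(iii) $|\sigma_{\rm lo}(\phi)|\le6\delta\sqrt n\,\|\phi\|$ for all $\phi$, and $\sigma_{\rm lo}(H)\le-c_0\delta n$.*

*(iv) For each fixed $\phi$, $\ \mathbb E\,\sigma_{\rm hi}(\phi)^2\le(h/b)^d\|\phi\|^2$.*

The proof is in Appendix B.5, and we outline it here. A convex function satisfies $\langle\nabla G(s)-\nabla G(s'),s-s'\rangle\ge0$. In Appendix A we construct a random pair $(s,s')$ at mean squared distance $O(\delta^2n)$, on which a sparse polynomial of degree seven violates this inequality by an amount of order $\delta n$. For small $\delta$, the violation exceeds what any fixed multiple of $q$ can absorb. Yet each of $s$ and $s'$ is exactly uniform on every set of coordinates up to a size proportional to $n$.

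On truly uniform inputs, this violation does not occur, and a version of the polynomial is close to a function $H$ with bounded Hessian. The two differ at $s$ and $s'$ through interactions of linearly many coordinates. We encode each coordinate as an oscillation of wavelength about $h$, so that these interactions have frequency at least of order $\sqrt d/h$. A random rotation and a random choice of wavelength then spread them over about $(b/h)^d$ dimensions.

Passing from pairwise independence to linear-size independence on an expander is a standard device for constraint satisfaction problems (Benabbas et al., 2012; Kothari et al., 2017). Pelleriti and Pokutta (2026) use such locally uniform distributions to bound the size of extended formulations. The final averaging over a basis of the model is also standard (see Hsu, 2025). The new ingredients are the two-sided coupling of Lemma 10 and its conversion into Proposition 7.

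## 5. Application to Convex Regression

In convex regression, one observes noisy values of $f$ at random points and returns a function $\hat f$. In kernel methods, the labels typically determine the coefficients of $\hat f$ but not the space in which it lies.

**Corollary 8.** *Let $c$ and $d\ge d_0$ be as in Theorem 3. Suppose that an estimator $\hat f$ belongs to a random linear model of dimension at most $N$, whose distribution does not depend on the target. Then there is $f\in\mathcal F_\kappa$ such that, with probability at least $1-2^{-d}$, either $\hat f$ has deficit larger than $\eta$, or $\|f-\hat f\|_{\mathcal X}\ge c\sqrt d\,N^{-2/d}$.*

This follows from Theorem 3(a) and Fubini's theorem. It holds even for noiseless labels.

Consider the estimators of Muzellec et al. (2021), with $n_s$ samples and $n_c$ constraint points chosen without looking at the labels. For either of their representations of the Hessian, the estimator corrected by a multiple of $q$ lies in a space of dimension at most $n_s+n_cd^2+1$. To be convex and have error below $\varepsilon\sqrt d$ with probability $1/2$ on all of $\mathcal F_\kappa$, it needs
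$$n_s+n_cd^2+1\ \ge\ (c/\varepsilon)^{d/2},$$
whatever the kernel. The same conclusion applies to the method of Aubin-Frankowski and Szabó (2021) with a fixed covering. Selecting among finitely many kernels multiplies the dimension by at most their number.

Choosing constraints adaptively, or imposing convexity everywhere, leads instead to Theorem 3(b). An accurate convex solution must then have norm at least $(c/\varepsilon)^{d/4-1}$.

## Conclusion and Future Work

We have determined the convexity-preserving width of smooth strongly convex functions, uniformly in the dimension and in the number of features. Pointwise PSD constraints are compatible with linear models of polynomial size, and convexity is not. The exponential cost of covering-based methods therefore cannot be removed by better features or certificates.

The constant $c_\kappa$ produced by our proof is extremely small, and we have not tried to improve it. The results concern a Gaussian design and the worst case over a class. They do not cover features learned from the labels. It would be interesting to find the corresponding widths for the uniform design on a cube, for higher smoothness classes, and for coordinatewise monotonicity.

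## Appendix A. A Locally Uniform Coupling

We use $n$ blocks. Each block has $L$ rows, and each row reads five of $n$ shared variables.

**Lemma 9 (Expansion).** *For every $L$ there is $\alpha>0$ such that, for every multiple $n$ of $5L$, there are indices $j(i,a,l)\in[n]$, for $(i,a,l)\in[n]\times[L]\times[5]$, with the following properties.*

*(a) The $5L$ indices of block $i$ are distinct, and form a set $\Gamma_i$. Each $j\in[n]$ occurs $5L$ times in total.*

*(b) Every non-empty $I\subset[n]$ with $|I|\le\alpha n$ contains an $i$ such that at most two elements of $\Gamma_i$ lie in $\bigcup_{i'\in I\setminus\{i\}}\Gamma_{i'}$.*

*Proof.* Let $D=5L$. Split $[n]$ into $D$ equal groups indexed by $(a,l)$. Choose the maps $j(\cdot,a,l)$ independently and uniformly among the $D$-to-one maps onto the corresponding group. Then (a) holds.

Fix $I$ of size $m\le n/(2D)$, and reveal its $mD$ indices one at a time. Each repeats an earlier value with conditional probability at most $2mD/n$. If (b) fails for $I$, at least $3m$ of the indices have a shared value, so there are at least $3m/2$ repetitions. The probability that (b) fails for some set of size $m$ is thus at most
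$$\Big(\frac{en}m\Big)^m2^{mD}\Big(\frac{2mD}n\Big)^{3m/2}=\Big(e\,2^D(2D)^{3/2}\sqrt{m/n}\Big)^m.$$
This is at most $3^{-m}$ for $m\le\alpha n$ and $\alpha$ small. These bounds sum to less than one. ∎

Fix $\delta$ as in Proposition 7. We call $\psi\in C^1([-1,1])$ admissible if it is odd and $\psi\ge1/20$ on $[1/2,1]$.

**Lemma 10 (One block).** *There is an integer $\ell=\ell(\delta)$ with the following property. Let $L=\ell^2$, and let $u\in\{\pm1\}^{L\times5}$ have independent entries, equal to $-1$ with probability $\delta^2$. Given $u$, one can draw $t\in\{\pm1\}^L$ and $z,z'\in[-1,1]$ such that, with $t'_a=t_a\prod_lu_{al}$:*

*(a) Given $u$, each of $z$ and $z'$ is uniform on $[-1,1]$. Moreover $|z-z'|\le2\delta$.*

*(b) The pair $(t,z)$ is uniform on $\{\pm1\}^L\times[-1,1]$ and independent of any two columns of $u$. The same holds for $(t',z')$.*

*(c) With $\bar t=\ell^{-1}\sum_at_a$ and $\bar t'=\ell^{-1}\sum_at'_a$, every admissible $\psi$ satisfies*
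$$\mathbb E\big[(z-z')\big(\psi'(z)\bar t-\psi'(z')\bar t'\big)\big]\le-\delta/40.$$

*Proof.* **Step 1: two shifts.** For a vector $Y$ indexed by $\tau\in\{\pm1\}^5$ and for $S\subset[5]$, let $\hat Y(S)=\sum_\tau Y_\tau\prod_{l\in S}\tau_l$. Let $\pi$ be the law of a row of $u$, so that $\hat\pi(S)=(1-2\delta^2)^{|S|}$. Define the signed vector $\pi^*$ by
$$\widehat{\pi^*}(S)=\hat\pi(S)\ \text{ if }|S|\le2,\qquad\widehat{\pi^*}(S)=-\hat\pi(S)\ \text{ if }|S|\ge3.$$
Both vectors are rational. We only consider $\ell$ for which $\ell\pi$ and $\ell\pi^*$ have even integer entries.

**Step 2: construction.** Condition on $u$. Let $L_\tau$ be the number of rows equal to $\tau$, and associate with $t$ the sums $Y_\tau=\sum_{a:u_a=\tau}t_a$. In the *reference experiment*, $(t,z)$ is uniform and independent of $u$. Denote the conditional law of $(Y,z)$ in that experiment by $\nu\otimes\lambda$. Define
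$$\nu_0(y)=\min\{\nu(y+\ell\pi),\,\nu(y-\ell\pi)\}\cdot\mathbf 1\{|y_\tau|+\ell|\pi^*_\tau|\le L_\tau\text{ for all }\tau\},$$
and let $\lambda_0$ be the restriction of $\lambda$ to $[-1+\delta,1-\delta]$.

Consider the measure $\nu_0\otimes\lambda_0\otimes{\rm Unif}\{\pm1\}$ on triples $(Y^0,z^0,\xi)$, and let $m(u)$ be its mass. Its image $\nu_1$ under
$$(Y^0,z^0,\xi)\mapsto(Y^0+\xi\ell\pi,\ z^0-\xi\delta) \tag{3}$$
is dominated by $\nu\otimes\lambda$. With probability $m(u)$, draw a triple from the normalized measure and set
$$Y=Y^0+\xi\ell\pi^*,\qquad z=z^0-\xi\delta,\qquad z'=z^0+\xi\delta. \tag{4}$$
Otherwise, draw $(Y,z)$ from the normalization of $\nu\otimes\lambda-\nu_1$, and set $z'=z$.

In both cases $|Y_\tau|\le L_\tau$ and $Y_\tau\equiv L_\tau\pmod 2$. We may therefore draw $t$ uniformly among the sign vectors with sums $Y$.

**Step 3: marginals.** The vectors $Y$ in (3) and (4) have the same coefficients $\hat Y(S)$ for $|S|\le2$. Given $u$, the tuple $\big((\hat Y(S))_{|S|\le2},z\big)$ thus has its reference law. Similarly, the tuple $\big((\hat Y(S))_{|S|\ge3},z'\big)$ in (4) is the one given by (3) with $-\xi$ in place of $\xi$. It therefore has the reference law of $\big((\hat Y(S))_{|S|\ge3},z\big)$. This proves (a).

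Fix two columns $l,l'$. The histogram of the sequence $(t_a,u_{al},u_{al'})_{a\in[L]}$ is determined by $u$ and the $\hat Y(S)$ with $S\subset\{l,l'\}$. Its joint law with $z$ is hence the reference one. The sequence is exchangeable given $z$, because the construction commutes with permutations of the rows. So the sequence itself, jointly with $z$, has its reference law. This is (b) for $(t,z)$. The same argument applies to $(t',z')$, since $\sum_at'_a\prod_{l\in S}u_{al}=\hat Y([5]\setminus S)$.

**Step 4: the violation.** Let $\ell\to\infty$. Then $L_\tau/L\to\pi_\tau>0$ in probability. Under $\nu$, the vector $Y/\ell$ obeys the local central limit theorem, with limit $\mathcal N(0,\operatorname{diag}\pi)$. In the metric of this Gaussian, the shift $\pi$ has squared length $\sum_\tau\pi_\tau^2/\pi_\tau=1$. The indicator in $\nu_0$ eventually equals one on any range $y=O(\ell)$.

The mass of $\nu_0$ therefore tends in probability to $2\,\mathbb P(\mathcal N(0,1)>1)>0.31$. As $\lambda_0$ has mass at least $7/8$, we can fix $\ell$ such that $\mathbb E\,m(u)\ge1/4$.

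Only case (4) contributes to (c). In that case,
$$z-z'=-2\delta\xi,\qquad\bar t=\hat Y^0(\emptyset)/\ell+\xi,\qquad\bar t'=\hat Y^0([5])/\ell-(1-2\delta^2)^5\xi.$$
The vector $Y^0$ is symmetric and independent of $(z^0,\xi)$. For either sign,
$$\mathbb E\,\psi'(z^0\pm\delta)=\frac{\psi(1)+\psi(1-2\delta)}{2-2\delta}\ge\frac1{20}.$$
The expectation in (c) is thus at most $-2\delta\cdot\frac14\cdot\frac1{20}$. ∎

We now assemble the blocks. Let $w\in\{\pm1\}^n$ be uniform. Independently, let $u\in\{\pm1\}^n$ have independent entries, equal to $-1$ with probability $\delta^2$. Apply Lemma 10 to each array $(u_{j(i,a,l)})_{a,l}$, with fresh randomness, to obtain $(t_i,z_i,z_i')$. Set $w'_j=u_jw_j$ and
$$\theta_{ia}=t_{ia}\prod_lw_{j(i,a,l)}=t'_{ia}\prod_lw'_{j(i,a,l)},\qquad s=(w,z,\theta),\qquad s'=(w',z',\theta).$$
Let $\mu=\bigotimes_j\mu_j$ be the uniform law on $\{\pm1\}^n\times[-1,1]^n\times\{\pm1\}^{Ln}$.

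We call $(w,z)$ the moving variables. For a function $G$ on $[-1,1]^{2n}\times\{\pm1\}^{Ln}$ that is $C^1$ in these variables, define
$$\mathcal E(G)=\mathbb E\langle\nabla G(s)-\nabla G(s'),\,s-s'\rangle,$$
where only the moving variables are differentiated. If $G$ is convex in them, then $\mathcal E(G)\ge0$. In general, $|\mathcal E(G)|\le8n\max_j\sup|\partial_jG|$.

**Lemma 11 (The coupling).**

*(a) For $|I|\le\alpha n$, both $(w,(z_i,\theta_i)_{i\in I})$ and $(w',(z'_i,\theta_i)_{i\in I})$ have the corresponding marginal law of $\mu$.*

*(b) $\mathbb E|s-s'|^2\le8\delta^2n$.*

*(c) For admissible $\psi$, the function $Q_\psi=\ell^{-1}\sum_{i,a}\theta_{ia}\psi(z_i)\prod_l\psi(w_{j(i,a,l)})$ satisfies $\mathcal E(Q_\psi)\le-20^{-6}\delta n/2$.*

*Proof.* (a) Choose $i\in I$ as in Lemma 9(b). Condition on the entries of $u$ read by the other blocks of $I$, and on the outputs of those blocks. This fixes at most two entries read by block $i$, and leaves the law of its other entries unchanged. By Lemma 10(b), $(t_i,z_i)$ is conditionally uniform. By induction, $(t_i,z_i)_{i\in I}$ is uniform, and so is $(t'_i,z'_i)_{i\in I}$. Each of $w$ and $w'$ is uniform and independent of $u$ and of all block outputs. This gives (a).

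(b) We have $\mathbb E|w-w'|^2=4\delta^2n$ and $|z-z'|^2\le4\delta^2n$.

(c) At $w_j=\pm1$ we have $\psi(w_j)=\psi(1)w_j$ and $\psi'(w_j)=\psi'(1)$. Each $z_i$ therefore contributes $\psi(1)^5$ times the expectation in Lemma 10(c).

The term $(w_j-w_j')\partial_{w_j}Q_\psi(s)$ is a linear combination of products $(1-u_j)\psi(z_i)t_{ia}$ with $j\in\Gamma_i$. These have mean zero by Lemma 10(b). The same holds at $s'$, so the variables $w_j$ contribute nothing. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Part (a) follows from (1) by truncating the Hermite expansion at degree $m$.

For (b), let $t=m^{-1/3}$ and $S=(F+tI)^{1/2}$. Then $\|\partial_jS\|_F\le\|\partial_jF\|_F/(2\sqrt t)$. The Hermite truncation $B$ of $S$ at degree $m$ satisfies
$$\int\|S-B\|_F^2\,d\gamma\le\frac r{4tm},\qquad\int\|B\|_F^2\,d\gamma\le\int\|S\|_F^2\,d\gamma\le2r.$$
Moreover $\|F-BB^\top\|_*\le rt+\|S-B\|_F(\|S\|_F+\|B\|_F)$. Integrating gives at most $r\big(t+\sqrt{2/(tm)}\big)\le3rm^{-1/3}$. ∎

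### B.2 Proof of Theorem 2

**Upper bound.** If $N<300^d$, use the affine functions and (1). Otherwise let $m=\lfloor dN^{1/d}/3\rfloor\ge100d$. Then $\binom{d+m}d\le(e(1+m/d))^d\le(3m/d)^d\le N$, and Theorem 4 applies.

**Lower bound.** For $d\ge d_0$, this is Theorem 3(a) with $\eta=0$. For the finitely many remaining dimensions, we use the classical argument with bump functions.

Place $4(N+1)$ disjoint balls of radius $h=c_dN^{-1/d}$ in the unit ball. On each, put a bump $\phi_i=h^2\phi((\cdot-x_i)/h)$, where $\phi\ne0$ is smooth, supported in the unit ball, and satisfies $\|\nabla^2\phi\|_{\rm op}\le\kappa$. The $\phi_i$ are orthogonal, and their squared norms differ by a factor at most two. For random signs, $q+\sum_i\pm\phi_i$ lies in $\mathcal F_\kappa$. Its mean squared distance to $V+\mathbb Rq$ is at least
$$\sum_i\|\phi_i\|^2-(N+1)\max_i\|\phi_i\|^2\ \ge\ 2(N+1)\min_i\|\phi_i\|^2\ \ge\ c_{d,\kappa}N^{-4/d}.\qquad∎$$

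### B.3 Proof of Theorem 3

Choose $\delta\le c_0\kappa/(256(1+\eta))$ with $1/\delta\ge8$ an integer. Let $c'=\min(1,b)/8$. Apply Proposition 7 with $h=c'N^{-1/d}$ in case (a), and with $h=c'R^{-2/(d-4)}$ in case (b). Set
$$a=\kappa h^2/8,\qquad f=q+aH.$$
Then $f\in\mathcal F_\kappa$ by (i). Functions on $\mathcal X$ are extended by zero. For $g$ in the model, let $\phi=(g-q)\mathbf 1_{\mathcal X}$.

**Step 1: the model hardly sees $\sigma_{\rm hi}$.** We claim that, with probability at least $1-2^{-d}$, all such $\phi$ satisfy
$$|\sigma_{\rm hi}(\phi)|\le\|\phi\|+a. \tag{5}$$

In case (a), let $(e_l)$ be an $L^2$-orthonormal basis of $V+\mathbb R\,q\mathbf 1_{\mathcal X}$, and let $\Sigma^2=\sum_l\sigma_{\rm hi}(e_l)^2$. By (iv), $\mathbb E\Sigma^2\le(N+1)N^{-1}8^{-d}\le2^{-d}$. Since $|\sigma_{\rm hi}(\phi)|\le\Sigma\|\phi\|$, Markov's inequality gives (5).

In case (b), let $(e_l)$ consist of an orthonormal basis of $\mathcal H$ together with $q\mathbf 1_{\mathcal X}/\|q\|_{\mathcal X}$, and define $\Sigma$ in the same way. Then $\sum_l\|e_l\|^2\le2$. With probability at least $1-2^{-d}$,
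$$\Sigma\le\sqrt2\,(2h/b)^{d/2}\le\sqrt2\,(2h/b)^2\,2^{4-d}R^{-1}.$$
Since $\|g_0\|_{\mathcal X}\le R$, we have $\|(t-1)q\|_{\mathcal X}\le\|\phi\|+R$. Hence $|\sigma_{\rm hi}(\phi)|\le\Sigma(\|\phi\|+2R)$, which gives (5) for large $d$.

**Step 2: conclusion.** Suppose that $g$ has deficit at most $\eta$, and let $\Delta=\|\phi-aH\|$. Apply (ii) with $M=1+\eta$. Our choice of $\delta$ gives $8Mh^2\delta^2n\le c_0a\delta n/4$. Together with (iii) and (5), this yields
$$-\tfrac14c_0a\delta n-\|\phi\|\ \le\ -c_0a\delta n+6\delta\sqrt n\,\Delta+\|\phi\|+a.$$
As $\|\phi\|\le\Delta+a\sqrt n$, it follows that
$$(6\delta\sqrt n+2)\,\Delta\ \ge\ \tfrac34c_0a\delta n-3a\sqrt n.$$
Thus $\Delta\ge c_0a\sqrt n/10$ for large $d$. Finally $\|H\mathbf 1_{\mathcal X^c}\|\le de^{-d/14}$, so for large $d$,
$$\|f-g\|_{\mathcal X}\ \ge\ \Delta-ade^{-d/14}\ \ge\ \frac{c_0\kappa\sqrt b}{160}\,\sqrt d\,h^2.$$
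All thresholds on $d$ depend only on $(\kappa,\eta)$. Substituting the two values of $h$ proves the theorem. ∎

### B.4 Proof of Theorem 4

By (1), affine functions suffice when $m<90d$. Otherwise let $h=45d/m\le1/2$. After subtracting an affine function, we may assume $f_0=f_1=0$. In this proof, $c$ and $C$ denote absolute constants.

**Step 1: band-limited smoothing.** Let $\Lambda_0$ be the square root of the standard Gaussian density. The square of its unitary Fourier transform $\hat\Lambda_0$ is the density of $\mathcal N(0,I/4)$. Define $\hat\Lambda$ by multiplying $\hat\Lambda_0(\xi)$ by $\min\{1,(2-|\xi|/\sqrt d)_+\}$ and normalizing in $L^2(d\xi)$. Gaussian tail bounds give $\|\hat\Lambda-\hat\Lambda_0\|_{H^1}\le Ce^{-cd}$.

The function $\Lambda^2$ is an even probability density, whose Fourier transform is supported in $\{|\xi|\le4\sqrt d\}$. By the Plancherel and Cauchy–Schwarz inequalities,
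$$\int|y|^2\,|\Lambda^2-\Lambda_0^2|\,dy\le Ce^{-cd}(2\sqrt d+C)\le C.$$

Let $G(x)=\int f(\sqrt{1-h^2}\,x+hy)\Lambda(y)^2\,dy$, which is convex. The first-order Taylor expansion of the integrand in $y$ has the same mean under $\Lambda^2$ and $\Lambda_0^2$, and its remainder is at most $h^2|y|^2$. Hence $|G-P_hf|\le Ch^2$. By (2), $\|f-G\|\le Ch^2\sqrt d$.

**Step 2: Taylor expansion.** For a unit vector $v$, the function $v^\top\nabla^2G\,v$ is bounded by $2$ and has spectrum in the ball of radius $4\sqrt d/h$. By Bernstein's inequality, its directional derivatives of order $j$ are at most $2(4\sqrt d/h)^j$.

Let $g_1$ be the Taylor polynomial of $G$ at $0$ of degree $m$, and let $j=m-1\ge44d/h$. On $\mathcal X$,
$$\|\nabla^2G-\nabla^2g_1\|_{\rm op}\le\frac{2(8d/h)^j}{j!}\le2^{1-j}\le\frac{h^2}d.$$
The polynomial $g=g_1+(h^2/d)\,q$ is therefore convex on $\mathcal X$, and satisfies $|g-G|\le4h^2$ there. ∎

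### B.5 Proof of Proposition 7

Take $\ell$ and $L$ from Lemma 10, and $\alpha$ from Lemma 9. Let $n$ be the largest multiple of $5L$ with $(L+2)n\le d/20$, and let $K=\lfloor\alpha n/5\rfloor$. For large $d$, we have $K\ge1$ and $4K+2\le\alpha n$. We can also choose $b=b(\delta)>0$ such that
$$n\ge bd,\qquad K\ge36b^2d.$$
Identify $(L+2)n$ coordinates of $\mathbb R^d$ with the coordinates of $s$. Let $\mathcal M$ index the moving variables, $\mathcal Z\subset\mathcal M$ the variables $z$, and $\Theta$ the variables $\theta$. Until Step 5, we fix $\omega\in[1/h,2/h]$.

**Step 1: passing to Gaussian space.** Let $\gamma_1$ be the standard Gaussian density on $\mathbb R$, and let
$$p(x)=\tfrac1{10}e^{-x^2}\big(1+\cos(x/h)\big),\qquad\text{so that }\int p\le\tfrac12.$$
For a function that is the Fourier transform of a finite complex measure, let $\|\cdot\|_{\mathsf W}$ be the total variation of that measure. This norm is submultiplicative and translation invariant, and it dominates the supremum norm. The functions $e^{-x^2/2}$, $xe^{-x^2/2}$, and all sines and cosines have norm at most one. The identity $e^{-(x-a)^2}/\gamma_1(x)=\sqrt{2\pi}\,e^{a^2}e^{-(x-2a)^2/2}$ thus gives
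$$\|p(\cdot-a)/\gamma_1\|_{\mathsf W}\le1,\qquad\|hp'(\cdot-a)/\gamma_1\|_{\mathsf W}\le1\qquad\text{for }|a|\le h\le\tfrac18. \tag{6}$$

For $j\in\mathcal M$, the function $r_j=\gamma_1-\int p(\cdot-hs_j)\,d\mu_j(s_j)$ is even, and $0\le r_j\le\gamma_1$. Define probability densities in $x_j$ by
$$\rho_j(s_j,x_j)=\begin{cases}p(x_j-hs_j)+r_j(x_j),&j\in\mathcal M,\ s_j\in[-1,1],\\ \gamma_1(x_j)\,(1+s_j\sin\omega x_j),&j\in\Theta,\ s_j=\pm1,\end{cases}$$
and by $\rho_j=\gamma_1$ for the remaining coordinates. Averaging $\rho_j$ over $\mu_j$ gives $\gamma_1$. For $\phi\in L^2(\gamma)$, set
$$T\phi(s)=\int\phi(x)\prod_j\rho_j(s_j,x_j)\,dx,\qquad\sigma(\phi)=\mathcal E(T\phi).$$
By (6), $T\phi$ is $C^1$ in the moving variables, and $\sigma$ is bounded on $L^2(\gamma)$.

Let $\phi=\sum_{S\subset[d]}\phi_S$ be the Hoeffding decomposition: $\phi_S$ depends only on $x_S$, and has Gaussian mean zero in each of these variables. Let $\Pi$ be the orthogonal projection that keeps the terms with $|S\cap\Theta|\le K$. Up to the rotation introduced in Step 5, our functionals are $\sigma\circ\Pi$ and $\sigma\circ(I-\Pi)$.

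**Step 2: the convexity inequality.** A sample from $\prod_j\rho_j$ can be written as $\bar x+hBs_{\mathcal M}$, with $B$ a random diagonal $0/1$ matrix. For $j\in\mathcal M$, the events $B_j=1$ and $B_j=0$ correspond to the sub-densities $p$ and $r_j$ for $\bar x_j$. The law of $(\bar x,B)$ does not depend on $s_{\mathcal M}$, and $|hBs_{\mathcal M}|\le\sqrt d/8$.

Choose a smooth $\chi:\mathbb R^d\to[0,1]$ with $|\nabla\chi|\le1$, equal to $1$ for $|x|\le1.6\sqrt d$ and to $0$ for $|x|\ge1.8\sqrt d$. Write $T=T_0+T_1$, where
$$T_0\phi(s)=\mathbb E\big[\chi(\bar x)\,\phi(\bar x+hBs_{\mathcal M})\big].$$

To bound $T_1$, sum over the $2^{2n}$ values of $B$ and use $x=\bar x+hBs_{\mathcal M}$ as the integration variable. A derivative in $s_j$ then falls on $p$ or on $1-\chi(x-hBs_{\mathcal M})$. The integrand vanishes unless $|x|^2\ge2d$, and each density indexed by $\Theta$ is at most $2\gamma_1$. By (6),
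$$|\partial_jT_1\phi|\le2\cdot2^{2n+Ln}\int_{|x|^2\ge2d}|\phi|\,d\gamma\le2^{1+d/20}e^{-d/14}\|\phi\|.$$
Hence $|\mathcal E(T_1\phi)|\le\|\phi\|$ for large $d$, uniformly in $h$.

The operator $T_0$ only uses values in $\mathcal X$. If $\phi+Mq$ is convex there, then $T_0(\phi+Mq)$ is convex in $s_{\mathcal M}$. The Hessian of $T_0q$ in $s_{\mathcal M}$ is at most $h^2I$. By Lemma 11(b), $\mathcal E(T_0\phi)\ge-8Mh^2\delta^2n$. This proves (ii).

**Step 3: the low-order part has a small norm.** The function $T\phi_S$ vanishes unless $S\subset\mathcal M\cup\Theta$. It depends only on $s_S$, and has $\mu_j$-mean zero in each variable $j\in S$.

Suppose that $|S\cap\Theta|\le K$ and $|S\cap\mathcal Z|\ge K+2$, and fix $j\in\mathcal M$. Then $S$ contains a variable $z_i$, different from $j$, such that no $\theta_{ia}$ lies in $S$. Condition on $u$, $w$ and the outputs of all blocks other than $i$. This fixes $s_j-s_j'$ and all other variables in $S$, at both $s$ and $s'$. By Lemma 10(a), $z_i$ and $z_i'$ remain uniform. Thus $\partial_jT\phi_S$ has conditional mean zero at $s$ and at $s'$, and $\sigma(\phi_S)=0$.

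It follows that $\sigma(\Pi\phi)=\sigma(\phi^\circ)$, where $\phi^\circ$ collects the terms with $|S\cap\Theta|\le K$ and $|S\cap\mathcal Z|\le K+1$. The function $|\nabla T\phi^\circ|^2$ is a sum of terms that each involve $w$ and at most $4K+2$ blocks. By Lemma 11(a), its mean at $s$, and at $s'$, equals its mean under $\mu$.

We compute this mean by tensorization. Let $T_j$ be the one-dimensional factor of $T$, which is a contraction from $L^2(\gamma_1)$ to $L^2(\mu_j)$. For $j\in\mathcal M$ and $v$ of mean zero, the Cauchy–Schwarz inequality and (6) give
$$\|T_jv\|^2_{L^2(\mu_j)}=\operatorname{Var}_{\mu_j}\Big(\int v\,p(\cdot-hs_j)\Big)\le\tfrac12\|v\|^2,\qquad|(T_jv)'|\le\|v\|.$$
For fixed $j$, the functions $\partial_jT\phi_S$ with $S\ni j$ are orthogonal in $L^2(\mu)$. With $m_S=|S\cap\mathcal M|$, we obtain
$$\int|\nabla T\phi^\circ|^2\,d\mu\le\sum_Sm_S\,2^{1-m_S}\|\phi_S\|^2\le\|\phi\|^2.$$
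By Lemma 11(b) and the Cauchy–Schwarz inequality,
$$|\sigma(\Pi\phi)|\le2\sqrt{8\delta^2n}\,\|\phi\|\le6\delta\sqrt n\,\|\phi\|. \tag{7}$$

**Step 4: the target.** We use the following consequence of Fourier series. A centered Gaussian of variance at least $32$ has, modulo $2\pi$, a density within a factor $1\pm10^{-6}$ of the uniform one.

Let $y_j=\sin(x_j/h)$ for $j\in\mathcal M$, and $y_j=\sin(\omega x_j)$ for $j\in\Theta$. For $v=(v^w,v^z)\in\{\pm1\}^{2n}$, define $\Phi(v)\in\mathbb R^{Ln}$ by
$$\Phi(v)_{ia}=\ell^{-1}v^z_i\prod_lv^w_{j(i,a,l)},\qquad\text{so that }|\Phi(v)|^2=n.$$
Let $v^0=\operatorname{sign}y_{\mathcal M}$ and $Q(x)=\langle y_\Theta,\Phi(v^0)\rangle$. Then $\Pi Q=Q$ and $\|Q\|\le\sqrt n$.

Since $r_j$ is even, $TQ=c_\omega Q_\psi$, where $c_\omega=\int\sin^2(\omega x)\gamma_1(x)\,dx\ge1/3$ and
$$\psi(s)=\int\operatorname{sign}\big(\sin(x/h)\big)\,p(x-hs)\,dx.$$
This function is odd and smooth. The mean of $(1+\cos a)\operatorname{sign}\sin(a+s)$ over a period is $(2/\pi)\sin s$. Hence $\psi(s)$ is within $10^{-5}$ of $\sin(s)/(5\sqrt\pi)$, and $\psi$ is admissible. Lemma 11(c) gives
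$$\sigma(Q)\le-c_1\delta n,\qquad c_1=20^{-6}/6. \tag{8}$$

We now replace $Q$ by a function with bounded Hessian. For $\beta\in(0,1)$, let
$$\mathcal P=\operatorname{conv}\{(\beta v,\beta^2\Phi(v)):v\in\{\pm1\}^{2n}\},\qquad J(y)=\max_{\xi\in\mathcal P}\ \langle y,\xi\rangle-\tfrac12|\xi|^2.$$
The gradient $\nabla J$ is the Euclidean projection onto $\mathcal P$. It is $1$-Lipschitz, and its coordinates lie in $[-1,1]$. Define
$$H_0(x)=\tfrac12\big(J(y_{\mathcal M},y_\Theta)-J(y_{\mathcal M},-y_\Theta)\big).$$
As $|y_j'|\le2/h$ and $|y_j''|\le4/h^2$, the gradient of $H_0$ is $8/h^2$-Lipschitz. Also $|H_0|\le|y_\Theta|\sqrt n\le d$.

Write $\nabla J(y)=\sum_v\lambda_v(\beta v,\beta^2\Phi(v))$ as a convex combination. For $j\in\mathcal M$, let $\epsilon_j=\sum_{v:v_j\ne v_j^0}\lambda_v$, which is determined by $\partial_jJ(y)$ and $v_j^0$. The point of $\mathcal P$ associated with $v^0$ has squared norm at most $3\beta^2n$. Comparing it with the maximizer gives
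$$2\beta\sum_{j\in\mathcal M}\epsilon_j|y_j|\le\tfrac32\beta^2n+\beta^2\max_v\langle y_\Theta,\Phi(v)\rangle-\beta^2Q.$$
Take expectations under $\gamma$. The coordinates of $y_\Theta$ are independent, symmetric and bounded by one. Hence $\mathbb EQ=0$, and the sub-Gaussian maximal inequality bounds the expected maximum by $\sqrt{2n\log4^n}\le2n$. Thus $\mathbb E\sum_j\epsilon_j|y_j|\le2\beta n$. Since $\mathbb P(|y_j|\le\sqrt\beta)\le2\sqrt\beta$, we get
$$\mathbb E\sum_{j\in\mathcal M}\epsilon_j\le6\sqrt\beta\,n.$$
Each moving variable occurs in at most $5L$ coordinates of $\Phi$. Therefore $|\Phi(v)-\Phi(v^0)|^2\le20\,\#\{j:v_j\ne v_j^0\}$, and Jensen's inequality gives
$$\mathbb E\,|\nabla_\Theta J(y)-\beta^2\Phi(v^0)|^2\le120\,\beta^{9/2}n.$$

Each coordinate of $y_\Theta$ is the sine of a nearly uniform angle, so its Poincaré constant is at most two. The same holds for their product law. The function $H_0-\beta^2Q$ is the odd part in $y_\Theta$ of $J(y)-\beta^2Q$. Its squared norm is thus at most the mean conditional variance of the latter given $y_{\mathcal M}$, so
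$$\|H_0-\beta^2Q\|^2\le240\,\beta^{9/2}n.$$
Convolve $H_0$ with a sufficiently narrow mollifier, chosen independently of $\omega$. This makes it smooth, preserves the pointwise bounds, and keeps $\|H_0-\beta^2Q\|\le16\beta^{9/4}\sqrt n$.

Fix $\beta=(c_1/192)^4$. Then $\|H_0\|\le\sqrt n$, and (7) and (8) give
$$\sigma(\Pi H_0)\le-c_1\beta^2\delta n+96\beta^{9/4}\delta n=-c_0\delta n,\qquad c_0=c_1\beta^2/2.$$
The constant $c_0$ does not depend on $\delta$ or $L$. This proves (i) and (iii).

**Step 5: spreading the high-order part.** Let $\omega$ be uniform on $[1/h,2/h]$, and let $U$ be an independent uniformly random orthogonal matrix. Define
$$H=H_0\circ U^{-1},\qquad\sigma_{\rm lo}(\phi)=\sigma\big(\Pi(\phi\circ U)\big),\qquad\sigma_{\rm hi}(\phi)=\sigma\big((I-\Pi)(\phi\circ U)\big).$$
Properties (i)–(iii) are invariant under rotations, so it remains to prove (iv).

Let $\tilde\phi(\xi)=\int\phi(x)e^{\mathrm i\langle\xi,x\rangle}\,d\gamma(x)$. By Plancherel's theorem,
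$$\int|\tilde\phi(\xi)|^2\,d\xi\le(2\pi)^{d/2}\|\phi\|^2. \tag{9}$$
The kernel of $T(I-\Pi)$ is obtained from that of $T$ by expanding $\prod_{j\in\Theta}(1+s_j\sin\omega x_j)$ and keeping the products of more than $K$ sines. The result is a combination of exponentials $e^{\mathrm i\omega\langle v,x\rangle}$, with $v\in\{0,\pm1\}^\Theta$ and $|v|^2>K$. Its coefficients do not depend on $\omega$, and their moduli sum to at most $2^{Ln}$.

By (6), the function $\prod_{j\in\mathcal M}\rho_j/\gamma_1$ and each of its first derivatives in $s$ have $\mathsf W$-norm at most $3^{2n}$. They do not depend on $\omega$ either, and their frequencies $\zeta$ lie in $\mathbb R^{\mathcal M}$, so $\zeta\perp v$. Minkowski's inequality yields
$$\big(\mathbb E\,\sigma_{\rm hi}(\phi)^2\big)^{1/2}\le8n\,3^{2n}2^{Ln}\ \sup_{\zeta,v}\Big(\mathbb E\,\big|\tilde\phi\big(U(\zeta+\omega v)\big)\big|^2\Big)^{1/2}, \tag{10}$$
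and the prefactor is at most $2^d$ for large $d$.

Fix $\zeta$ and $v$. The radius $\varrho=(|\zeta|^2+\omega^2|v|^2)^{1/2}$ is at least $|v|/h$, and has density $h\varrho/(\omega|v|^2)\le h^2\varrho/|v|^2$ on its range. The unit sphere has area $|\mathbb S^{d-1}|\ge(2/\sqrt d)^d$. The Lebesgue density of $U(\zeta+\omega v)$ is therefore at most
$$\frac{h^2\varrho^{2-d}}{|v|^2\,|\mathbb S^{d-1}|}\le\frac{(h/|v|)^d}{|\mathbb S^{d-1}|}\le\Big(\frac h2\sqrt{\frac dK}\Big)^d.$$
Combining this bound with (9) and (10), we conclude that
$$\mathbb E\,\sigma_{\rm hi}(\phi)^2\le\Big(2\sqrt{2\pi}\,h\sqrt{d/K}\Big)^d\|\phi\|^2\le(h/b)^d\|\phi\|^2.\qquad∎$$

## References

P.-C. Aubin-Frankowski and Z. Szabó. Handling hard affine SDP shape constraints in RKHSs. arXiv:2101.01519, 2021.

S. Benabbas, K. Georgiou, A. Magen, and M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 8, 2012.

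A. Bondarenko, A. Prymak, and I. Shevchuk. Convex polynomial approximation on the unit ball. arXiv:2611.21329, 2026.

M. Curmei and G. Hall. Shape-constrained regression using sum of squares polynomials. arXiv:2004.03853, 2020.

R. Ferreira Pinto Jr., C. Marcussen, E. Mossel, and S. Nadimpalli. Learning and testing convex functions. arXiv preprint, 2025.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

J. S. Kaire and A. Prymak. Whitney-type estimates for convex functions. arXiv:2311.00912, 2023.

V. N. Konovalov and D. Leviatan. Shape-preserving widths of weighted Sobolev-type classes of positive, monotone, and convex functions on a finite interval. *Constructive Approximation*, 19, 2003.

P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *Symposium on Theory of Computing*, 2017.

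T. Kühn, S. Mayer, and T. Ullrich. Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. *SIAM Journal on Numerical Analysis*, 54, 2016.

J. Lange, C. Marcussen, and A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.

U. Marteau-Ferey, F. Bach, and A. Rudi. Non-parametric models for non-negative functions. In *Advances in Neural Information Processing Systems*, 2020.

B. Muzellec, F. Bach, and A. Rudi. Learning PSD-valued functions using kernel sums-of-squares. arXiv:2111.11306, 2021.

N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

A. S. Shvedov. Coconvex approximation of functions of several variables by polynomials. *Matematicheskii Sbornik*, 115, 1981.
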